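# Symmetries and Torus Actions of Discrete Interventional Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the Lie algebra of environment-preserving linear symmetries of every discrete interventional DAG model. From it we derive a graphical formula for the complexity of the model, that is, its dimension minus the largest dimension of a torus acting faithfully on it, and we construct a torus attaining this dimension. The results hold for all DAGs, all state spaces and all collections of soft or hard interventions. The case of complexity zero extends the sufficient condition of Duarte and Solus for a model to be toric to a necessary and sufficient one.

## 1. Introduction

A discrete DAG model describes a joint distribution as a product of conditional distributions, one for each node of a directed acyclic graph $G$. An intervention replaces some of these factors and leaves the others unchanged. The tuples of distributions obtained from a collection $\mathcal I$ of intervention targets form the *interventional DAG model* of Yang, Katcoff and Uhler [YKU]. Like an ordinary DAG model [GSS], it is the positive part of an algebraic variety.

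Duarte and Solus [DS] asked when this variety is toric. They showed that its ideal equals the toric ideal obtained by dropping all sum-to-one conditions exactly when $G$ is perfect and every union of two targets is ancestral. This is a sufficient condition for the variety to be toric, and it is tied to the probability coordinates.

Later work allowed other coordinates. Görgen, Maraj and Nicklasson [GMN] found many staged tree models that become toric after a linear change of variables. Nicklasson [N] deduced that a DAG model is toric if its non-sinks induce a perfect DAG, and gave a DAG model that is toric in no coordinates. Maraj and Pal [MP] introduced the symmetry Lie algebra as an obstruction to being toric, and Kahle and Vill [KV] used its maximal tori to obtain a decision procedure. Biaggi, Draisma, Gesmundo, Maraj and Mišinová [BDGMM] compute this Lie algebra from a parametrization. These algorithms treat one model at a time, in an ambient space whose dimension is exponential in the number of nodes. For Gaussian graphical models, linear symmetries of the sample space have been described graphically in [DKZ, DZ].

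We consider the problem of finding how much toric structure an arbitrary interventional DAG model has. In Theorem 3.2 we express its complexity as an explicit sum over the conditional distributions that are neither *perfect* nor *removable*, two properties that are read off from $G$ and $\mathcal I$. This rests on Theorem 4.2, which gives the symmetry Lie algebra in closed form. To our knowledge, both theorems are new even for a DAG without interventions.

The formula shows that a model is toric if and only if every conditional distribution is perfect or removable. The models of Duarte and Solus are those in which all are perfect. It also shows that complexity one never occurs, and that a single intervention on a Markov chain can leave a maximal torus whose dimension does not grow with the length of the chain.

To prove these results we work with systems of mechanisms, in which environments may share conditional distributions in any pattern and may have different parent sets. This includes hard interventions. The use of Lie algebras and maximal tori follows [MP, KV, BDGMM], and our change of coordinates extends the one used for sinks in [GMN, N].

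## 2. Preliminaries

In Section 2.1 we introduce the models and recall the theorem of Duarte and Solus. In Section 2.2 we define their symmetries and complexity and prove three lemmas. We work over $\mathbb C$ and refer to [B] for algebraic groups.

### 2.1. Interventional models and their mechanisms

Let $X_1,\dots,X_n$ be random variables, where $X_j$ takes values in $\{0,\dots,d_j-1\}$ and $d_j\ge2$. Write $\mathcal R_A$ for the state space of $X_A$, and $\mathcal R=\mathcal R_{[n]}$.

Let $G$ be a DAG on $[n]$ whose edges $i\to j$ satisfy $i<j$. The *family* of $j$ is $\operatorname{fa}(j)=\operatorname{pa}(j)\cup\{j\}$, and $\overline{\operatorname{an}}(j)$ consists of $j$ and its ancestors. A set is *ancestral* if it contains the parents of its elements. The DAG is *perfect* if every parent set is complete.

Let $\mathcal I=(I_e)_{e\in\mathcal E}$ be a collection of subsets of $[n]$, indexed by a finite nonempty set of *environments*. The interventional DAG model consists of the tuples $(f^e)_{e\in\mathcal E}$ of positive distributions Markov to $G$ such that $f^e(x_j\mid x_{\operatorname{pa}(j)})$ is the same for all $e$ with $j\notin I_e$. The $\mathcal I$-DAG $G^{\mathcal I}$ is obtained from $G$ by adding, for each nonempty target, a new node with edges into the elements of that target.

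**Definition 2.1.** A *mechanism* $\mu$ consists of a node $j\in[n]$, a parent set $\operatorname{pa}(\mu)\subseteq[j-1]$ and a nonempty set $C(\mu)\subseteq\mathcal E$. We put $\operatorname{fa}(\mu)=\operatorname{pa}(\mu)\cup\{j\}$ and $d_\mu=d_j$. A *system* is a set of mechanisms containing, for each $j$ and $e$, exactly one mechanism $\mu_j^e$ with node $j$ and $e\in C(\mu_j^e)$. The parent sets of $\mu_1^e,\dots,\mu_n^e$ define a DAG $G_e$.

In the system of $(G,\mathcal I)$, all $G_e$ equal $G$, and distinct environments $e,f$ share the mechanism at $j$ exactly when $j\notin I_e\cup I_f$. A hard intervention is modeled by giving the targeted mechanisms an empty parent set.

Fix a system and let $\Omega=\mathcal E\times\mathcal R$. A *stage* is a pair $s=(\mu,y)$ with $y\in\mathcal R_{\operatorname{pa}(\mu)}$. A *label* is a pair $\ell=(s,a)$ with $0\le a<d_\mu$, which we also write as $(\mu,y)$ with $y\in\mathcal R_{\operatorname{fa}(\mu)}$. The event $[s]$ or $[\ell]$ is the set of $(e,x)\in\Omega$ such that $e\in C(\mu)$ and $x$ extends $y$. Each $\omega\in\Omega$ has exactly one stage $s_j(\omega)$ and one label $\ell_j(\omega)$ at node $j$.

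We order mechanisms by
$$\mu\preceq\nu\iff \operatorname{fa}(\mu)\subseteq\operatorname{fa}(\nu)\ \text{ and }\ C(\nu)\subseteq C(\mu).$$
Since all $d_j\ge2$, for every $\omega=(e,x)$ we have
$$[\ell_k(\omega)]\subseteq[\ell_i(\omega)]\iff\mu_i^e\preceq\mu_k^e.\tag{1}$$

Take indeterminates $\theta_{s,a}$ for $a\neq0$, called the *parameters* of $s$, and put $\theta_{s,0}=1-\sum_{a\ne0}\theta_{s,a}$. The $\theta_\ell$ are pairwise non-proportional irreducible polynomials. Write
$$\theta_j(\omega)=\theta_{\ell_j(\omega)},\qquad Q_k(\omega)=\prod_{j\le k}\theta_j(\omega),\qquad \pi_\omega=Q_n(\omega).$$
The *variety of the system* is the closure $V\subseteq\mathbb C^\Omega$ of the set of points $p_{(e,x)}=t_e\pi_{(e,x)}$, and $\mathcal F$ is its prime ideal. For the system of $(G,\mathcal I)$, this is the multihomogeneous ideal $\mathcal F_{G,\mathcal I}$ of [DS, Section 4]. The parameters are ratios of marginals of $p$, so
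$$\dim V=|\mathcal E|+\sum_\mu(d_\mu-1)\prod_{i\in\operatorname{pa}(\mu)}d_i.\tag{2}$$

**Theorem 2.2** ([DS, Theorem 4.7]). *Let $\emptyset\in\mathcal I$. The ideal $\mathcal F_{G,\mathcal I}$ equals the toric ideal obtained by treating all $\theta_\ell$ as independent indeterminates if and only if $G$ is perfect and $I\cup J$ is ancestral for all $I,J\in\mathcal I$.*

### 2.2. Symmetries and complexity

The *symmetry Lie algebra* $\mathfrak g$ of the system is the Lie algebra of the stabilizer of $V$ in $\prod_{e\in\mathcal E}\mathrm{GL}(\mathbb C^{\mathcal R})$. The *complexity* of $V$ is
$$c(V)=\dim V-\max\dim T,$$
where $T$ ranges over the algebraic tori acting faithfully on $V$. The action need not be linear. Thus $c(V)=0$ exactly when $V$ is a toric variety, not necessarily normal. A standard argument reduces the computation of $c(V)$ to linear actions.

**Lemma 2.3.** *Let $V\subseteq\mathbb C^N$ be an irreducible cone that spans $\mathbb C^N$. Every torus $T$ acting faithfully on $V$ embeds in the stabilizer of $V$ in $\mathrm{GL}_N$.*

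*Proof.* A point of $V$ has multiplicity $\deg V$ exactly when $V$ is a cone with that point as a vertex. These points form a linear space $Z$ with $V+Z=V$. Multiplicity is intrinsic, so $T$ preserves $Z$. The fixed locus $Z^T$ has Euler characteristic $\chi(Z)=1$, so it is nonempty. After a translation, $T$ fixes the origin.

Now $T$ acts linearly on $T_0V=\mathbb C^N$ and preserves the tangent cone, which is $V$. An element that acts trivially there acts unipotently, hence trivially, on every $\mathcal O_{V,0}/\mathfrak m^k$. It is therefore the identity. ∎

For a vector $v$ indexed by $\Omega$, let $v^{[k]}(e,x)$ be the sum of the $v_{(e,z)}$ with $z_{\le k}=x_{\le k}$. Then $\pi^{[k]}=Q_k$. For $A\in\bigoplus_e\mathfrak{gl}(\mathbb C^{\mathcal R})$, put $U_k=(A\pi)^{[k]}/Q_k$. These rational functions satisfy the averaging formula
$$U_{k-1}(e,x)=\sum_a\theta_{s_k(e,x),a}\,U_k(e,x_{<k},a).\tag{3}$$

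**Lemma 2.4.** *We have $A\in\mathfrak g$ if and only if, for each $k\in[n]$, the difference $U_k(\omega)-U_{k-1}(\omega)$ depends only on $\ell_k(\omega)$.*

*Proof.* We have $A\in\mathfrak g$ if and only if $Av\in T_vV$ for all $v$ in a dense subset of $V$ [BDGMM, Theorem 2.2]. On the open set where no marginal vanishes, the totals $v^{[0]}$ and the ratios $v^{[k]}/v^{[k-1]}$ define an isomorphism onto an open subset of an affine space. There $V$ is defined by the linear equations stating that ratios with the same label are equal. At a parametrized point $v$, the derivative of the ratio at $\omega$ in the direction $Av$ is $\theta_k(\omega)\,(U_k-U_{k-1})(\omega)$. ∎

Let $L_e$ be the span of the polynomials $\pi_{(e,z)}$ with $z\in\mathcal R$.

**Lemma 2.5.** *The $\pi_{(e,z)}$ form a basis of $L_e$. If $f\in L_e$ is divisible by $\theta_\ell$, then the support of $f$ in this basis lies in $[\ell]$, and $f/\theta_\ell$ involves no parameter at the node of $\ell$.*

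*Proof.* Given $z$, choose parameters such that each stage $s_j(e,z)$ puts all its mass on $z_j$, the other stages being arbitrary. Then $\pi_{(e,z)}=1$ and all other $\pi_{(e,z')}$ vanish, which proves independence. If $(e,z)\notin[\ell]$, we can also arrange that $\theta_\ell=0$, so the coefficient of $\pi_{(e,z)}$ in $f$ is zero. In each remaining term, $\theta_\ell$ is the only factor at the node of $\ell$. ∎

In particular, $V$ spans $\mathbb C^\Omega$, so Lemma 2.3 applies to it.

## 3. The Complexity of Interventional DAG Models

In this section we state the formula for the complexity and its consequences. The proofs are given in Section 4.

**Definition 3.1.** Let $\mu$ and $\nu$ be mechanisms of a system.

1. The mechanism $\nu$ is *perfect* if either $\operatorname{pa}(\nu)=\emptyset$, or the following holds for $i=\max\operatorname{pa}(\nu)$ and every $e\in C(\nu)$: the mechanism $\mu_i^e$ is perfect, $\operatorname{pa}(\nu)\subseteq\operatorname{fa}(\mu_i^e)$, and $C(\mu_i^e)\subseteq C(\nu)$.
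2. The mechanism $\mu$, with node $m$, is *removable* if for every $e\in C(\mu)$ the mechanisms $\mu_k^e$ whose family contains $m$ form a chain under $\preceq$.
3. A mechanism is *rigid* if it is neither perfect nor removable.
4. We say that $\nu$ *covers* $\mu$ if $\operatorname{pa}(\nu)=\operatorname{fa}(\mu)$ and $C(\nu)=C(\mu)$. We write $\operatorname{rem}(\nu)\subseteq\operatorname{pa}(\nu)$ for the set of nodes of the removable mechanisms from which $\nu$ is reached by one or more successive covers.

For a single DAG, part 2 is equivalent to the graphical criterion for the removable variables of Mokhtarian, Akbari, Ghassami and Kiyavash [MAGK], and covers are the covered edges of Chickering [C]. Two facts follow directly from part 1, the second by induction.

- **(P1)** If $\nu$ covers $\mu$, then $\nu$ is perfect if and only if $\mu$ is.
- **(P2)** If $\nu$ is perfect, then so is $\mu_i^e$ for all $i\in\operatorname{fa}(\nu)$ and $e\in C(\nu)$.

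**Theorem 3.2.** *For every system, and in particular for every interventional DAG model,*
$$c(V)=\sum_{\nu\ \mathrm{rigid}}\ (d_\nu-1)\prod_{i\in\operatorname{pa}(\nu)\setminus\operatorname{rem}(\nu)}d_i.$$

The torus attaining this value is diagonal in the following coordinates. Call a mechanism *summed* if it is removable and not perfect. Let $q_{(e,x)}$ be obtained from $p_{(e,x)}$ by summing over each coordinate $j$ for which $\mu_j^e$ is summed and $x_j=0$. This is an invertible linear substitution $q=\Gamma p$.

**Corollary 3.3.** *The following are equivalent:*

1. *$V$ is a toric variety;*
2. *every mechanism is perfect or removable;*
3. *$\mathcal F$ is the kernel of the monomial map $q_{(e,x)}\mapsto t_e\prod_{j:\,x_j\ne0}\eta_{\ell_j(e,x)}$, where the $t_e$ and $\eta_\ell$ are indeterminates.*

*If these fail, then $c(V)\ge2$. Moreover, $\mathcal F$ is binomial in the coordinates $p$ if and only if every mechanism is perfect.*

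For the system of $(G,\mathcal I)$, the two properties take the following graphical form.

**Proposition 3.4.** *Let $\mu$ be a mechanism of $(G,\mathcal I)$ with node $j$. Let $\mathcal U$ be the set of unions $I_e\cup I_f$ with $e\in C(\mu)$ and $f\ne e$.*

1. *$\mu$ is perfect if and only if $G$ induces a perfect DAG on $\overline{\operatorname{an}}(j)$, and each member of $\mathcal U$ meets $\overline{\operatorname{an}}(j)$ in an ancestral set.*
2. *Let $k_0=j$, and let $k_1<\dots<k_R$ be the children of $j$. Then $\mu$ is removable if and only if $\operatorname{fa}(k_0)\subseteq\dots\subseteq\operatorname{fa}(k_R)$, and each member of $\mathcal U$ meets $(k_0,\dots,k_R)$ in a possibly empty final segment.*

**Corollary 3.5.** *Let $\emptyset\in\mathcal I$. The variety of $(G,\mathcal I)$ is toric if and only if every node $j\in[n]$ satisfies at least one of the following:*

- *(a) $G$ induces a perfect DAG on $\overline{\operatorname{an}}(j)$, and $I\cap\overline{\operatorname{an}}(j)$ is ancestral for every $I\in\mathcal I$;*
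- *(b) the families of $G^{\mathcal I}$ that contain $j$ are totally ordered by inclusion.*

The condition in Theorem 2.2 says that (a) holds at every node. The condition of [N, Theorem 3.3] says, for $\mathcal I=\{\emptyset\}$, that (a) holds at every non-sink. Sinks always satisfy (b). We close the section with examples.

**Example 3.6.** For $1\leftarrow2\to3$ and $\mathcal I=\{\emptyset,\{1\}\}$, the ideal is not binomial in $p$ [DS, Example 3.1]. The model is nevertheless toric, since every node is a root or a sink.

The binary model in [N, Theorem 3.6] has edges $1\to3$, $2\to3$, $2\to4$ and $3\to4$. Only node $3$ is rigid, so $\dim V=11$ and $c(V)=4$.

**Example 3.7.** Let $G$ be the chain $1\to2\to\dots\to n$ with $n\ge3$ and all $d_j=d$. Without interventions its model is toric. For $\mathcal I=\{\emptyset,\{2\}\}$, the $n-1$ mechanisms at the nodes $2,\dots,n-1$ are rigid, and there are no covers. Hence $c(V)=(n-1)d(d-1)$. By (2), a largest torus has dimension $d^2+1$ for every $n$.

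**Example 3.8.** Let $G$ be the complete DAG on three nodes and $\mathcal I=\{\emptyset,\{1,2\},\{2,3\}\}$. The only rigid mechanism is the observational one at node $2$. So $c(V)=d_1(d_2-1)$, which equals $2$ for binary variables. Any two of the three environments give a toric model. Thus being toric, unlike the condition in Theorem 2.2, cannot be tested on pairs of targets.

**Example 3.9.** Add a node $4$ with the single parent $3$ to the DAG of Example 3.8, and let $\mathcal I=\{\emptyset,\{2,3\}\}$. The two mechanisms at node $3$ are the rigid ones. Each covers a removable mechanism at node $2$, so $c(V)=2d_1(d_3-1)$ does not depend on $d_2$.

## 4. Symmetries of Interventional Models

We now determine $\mathfrak g$ for an arbitrary system, and then deduce the results of Section 3.

### 4.1. Tilts and mixings

We identify functions on $\Omega$ with diagonal matrices, and write $1_e$, $1_s$ and $1_\ell$ for the indicators of an environment, a stage and a label. The space of *tilts* $\mathfrak d$ is spanned by the $1_e$ and the $1_\ell$ with $\ell$ a label of a perfect mechanism.

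The other symmetries are attached to a removable mechanism $\mu$. Let $m$ be its node and $C=C(\mu)$. For $e\in C$, let $k_1<\dots<k_R$ be the children of $m$ in $G_e$, and put $k_0=m$. A sequence of covers starting at $\mu$ runs through children of $m$. It skips none, because the family of each child contains all earlier children. So there is a unique longest such sequence
$$\mu=\mu^e_{k_0},\ \mu^e_{k_1},\ \dots,\ \mu^e_{k_r}=\bar\mu,$$
and it does not depend on $e\in C$. Put
$$
\begin{aligned}
S&=\operatorname{fa}(\bar\mu)=\operatorname{fa}(\mu)\cup\{k_1,\dots,k_r\},\\
N&=\{i:\mu_i^e\preceq\bar\mu\},\\
J_e&=\{i:\mu_i^e\text{ is incomparable with }\mu\},\\
D&=S\setminus\bigcup_{e\in C}\ \bigcup_{i\in J_e}\operatorname{fa}(\mu_i^e).
\end{aligned}
$$
The set $N$ consists of $k_1,\dots,k_r$ and the nodes $i$ with $\mu_i^e\preceq\mu$. Hence
$$[n]=N\sqcup\{k_{r+1},\dots,k_R\}\sqcup J_e,\qquad m\in D\subseteq N\subseteq S.$$
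Neither $N$ nor the mechanisms at its nodes depend on $e\in C$. We may therefore define $\Phi(x_S)=\prod_{i\in N}\theta_i(e,x)$.

For a matrix $K$ indexed by $\mathcal R_S$, let $A_K$ act as $K$ on the coordinates in $S$, in the environments of $C$:
$$(A_Kv)_{(e,x)}=\sum_{z\in\mathcal R_S}K(x_S,z)\,v_{(e,\,z,\,x_{[n]\setminus S})}\qquad(e\in C).$$
In the other environments $A_K$ is zero.

**Definition 4.1.** The space of *mixings* $\mathfrak m_\mu$ consists of the $A_K$ such that

- **(M1)** $K(y,z)=0$ unless $y$ and $z$ agree outside $D$, and
- **(M2)** $\sum_{y_m}K(y,z)=0$ for all $z$ and all $y_{S\setminus\{m\}}$.

**Theorem 4.2.** *For every system,*
$$\mathfrak g=\mathfrak d+\sum_{\mu\ \mathrm{removable}}\mathfrak m_\mu.$$

We begin by showing that mixings are symmetries.

**Proposition 4.3.** *If $\mu$ is removable, then $\mathfrak m_\mu\subseteq\mathfrak g$.*

*Proof.* We compute the functions $U_k$ of $A_K$. They vanish for $e\notin C$, so let $e\in C$. For $r\le h\le R$, put
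$$\Phi_h(x)=\Phi(x_S)\prod_{g=r+1}^h\theta_{k_g}(e,x),\qquad \Psi_h=\frac{K\Phi_h}{\Phi_h},$$
where $K$ acts on the coordinates in $S$. For $0\le h<r$, put
$$\Psi_h(x)=\frac{\sum_{x_{k_{h+1}},\dots,x_{k_r}}(K\Phi)(x_S)}{\prod_{i\in N,\ i\le k_h}\theta_i(e,x)}.$$
By removability, $\Psi_h$ depends only on the coordinates in $\operatorname{fa}(\mu^e_{k_h})$.

The factors $\theta_i$ with $i\in J_e$ do not depend on $x_D$, so (M1) gives $U_n=\Psi_R$. Now apply (3) for decreasing $k$. Averaging over a node other than the $k_h$ changes nothing. Averaging over $k_h$ with $h\ge1$ turns $\Psi_h$ into $\Psi_{h-1}$; for $h>r$ this uses $k_h\notin S$. Averaging $\Psi_0$ over $m$ gives zero, by (M2).

So $U_k-U_{k-1}$ vanishes at $(e,x)$ unless $\nu=\mu_k^e$ satisfies $\mu\preceq\nu$. In that case it is a function of $x_{\operatorname{fa}(\nu)}$, built from $K$ and from mechanisms below $\bar\mu$ or $\nu$. These mechanisms are common to all environments in $C(\nu)$. Lemma 2.4 gives $A_K\in\mathfrak g$. ∎

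### 4.2. Diagonal symmetries

Call the functions $1_e$, and $1_{s,a}$ with $a\ne0$, the *basic indicators*. By (2), there are $\dim V$ of them. The operator
$$\Delta_ig(e,x)=g(e,x_{\le i},0,\dots,0)-g(e,x_{<i},0,\dots,0)$$
fixes the basic indicators at node $i$ and annihilates all others. Those at the same node have disjoint supports, as do the $1_e$. Hence the basic indicators are linearly independent.

**Proposition 4.4.** *The diagonal matrices in $\mathfrak g$ are exactly the tilts. The $1_e$ and the basic indicators of perfect mechanisms form a basis of $\mathfrak d$.*

*Proof.* Let $s$ be a stage of $\nu$. If $\nu$ is perfect, then $1_s$ is a sum of functions $1_e$, or of label indicators of perfect mechanisms at the node $\max\operatorname{pa}(\nu)$. Together with
$$1_{s,0}=1_s-\sum_{a\ne0}1_{s,a},\tag{4}$$
this gives the second assertion by induction on the node.

Conversely, suppose that $1_s\in\mathfrak d$. We claim that $\nu$ is perfect. We may assume $\operatorname{pa}(\nu)\neq\emptyset$. Let $i=\max\operatorname{pa}(\nu)$ and $s=(\nu,y)$. Then
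$$\Delta_i1_s(e,x)=1[e\in C(\nu)]\cdot1[x_{\operatorname{pa}(\nu)\setminus i}=y_{\operatorname{pa}(\nu)\setminus i}]\cdot\phi(x_i),$$
where $\phi$ is not identically zero. Since $1_s\in\mathfrak d$, this function is a combination of label indicators of perfect mechanisms at node $i$. Hence, for each $e\in C(\nu)$, the mechanism $\mu_i^e$ is perfect, $C(\mu_i^e)\subseteq C(\nu)$ and $\operatorname{pa}(\nu)\subseteq\operatorname{fa}(\mu_i^e)$. This proves the claim.

We prove the first assertion by induction on $n$, the case $n=0$ being trivial. For a diagonal matrix $g$ we have $U_n=g$. By (3), the condition of Lemma 2.4 at $k=n$ holds if and only if
$$g=g_0+\sum c_{s,a}1_{s,a},$$
where $g_0$ does not depend on $x_n$ and the sum runs over the basic indicators at node $n$. In that case
$$U_{n-1}=g_0+\sum c_{s,a}\theta_{s,a}1_s.$$
The remaining conditions are linear in $U_{n-1}$, with coefficients free of the parameters at node $n$. So they hold if and only if $g_0$ and all $c_{s,a}1_s$ are symmetries of the system with node $n$ deleted. By induction and the preceding paragraphs, this means that $g_0$ is a tilt of that system and that $c_{s,a}=0$ unless $s$ belongs to a perfect mechanism. This is equivalent to $g\in\mathfrak d$. ∎

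### 4.3. Off-diagonal symmetries

We show that every symmetry becomes diagonal after subtracting mixings. Say that $A$ *fixes the nodes before $j$* if $A_{(e,x),(e,z)}\ne0$ implies $x_{<j}=z_{<j}$.

Let $A\in\mathfrak g$ have this property. Fix a stage $s$ at node $j$ and outcomes $a\ne b$. Let $B$ be the matrix that agrees with $A$ on $[s,a]\times[s,b]$ and is zero elsewhere. For $k\ge j$, put
$$F_k=(B\pi)^{[k]},\qquad\rho_k=F_k/Q_k,\qquad u_k=\rho_k-\rho_{k-1},$$
with the convention $\rho_{j-1}=0$. The polynomial $F_k(e,x)\in L_e$ vanishes unless $(e,x)\in[s,a]$. It is supported on points $z$ with $z_{<j}=x_{<j}$ and $z_j=b$.

**Lemma 4.5.** *Let $\omega=(e,x)$ and $k\ge j$.*

- *(i) $u_k(\omega)$ depends only on $\ell_k(\omega)$.*
- *(ii) If $u_k(\omega)\ne0$, then $\mu_i^e\preceq\mu_k^e$ for every $i\le k$ with $j\in\operatorname{fa}(\mu_i^e)$.*
- *(iii) If $k$ is a child of $j$ in $G_e$ and $F_{k-1}(\omega)\ne0$, then $u_k(\omega)\ne0$.*
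- *(iv) Suppose that $j\le m<k$ and that $k$ is not a child of $j$ in $G_e$. Then $F_m(\omega)$ involves no parameter at node $k$, and every $z$ in its support agrees with $x$ on $\operatorname{fa}(\mu_k^e)\cap[m]$.*

*Proof.* (i) Let $\mathbb K$ be the field generated by the parameters of the stages other than $s$. The function $1$ and the ratios $\theta_{s,b'}/\theta_{s,a'}$ with $a'\ne b'$ are distinct Laurent monomials on a projective space, so they are linearly independent over $\mathbb K$. Since $A$ fixes the nodes before $j$, every term $\pi_{(e,z)}/Q_k(\omega)$ of $U_k(\omega)$ lies in $\mathbb K\,\theta_{s,z_j}/\theta_{s,x_j}$ if $\omega\in[s]$, and in $\mathbb K$ otherwise. Thus $\rho_k(\omega)$ is the component of $U_k(\omega)$ in $\mathbb K\,\theta_{s,b}/\theta_{s,a}$.

For $k>j$, the assertion now follows from Lemma 2.4. For $k=j$, let $\omega\in[s,a]$, and let $\omega'$ be obtained from it by changing $x_j$ to $b$. By Lemma 2.4, $U_j(\omega)-U_j(\omega')$ does not depend on $\omega$. Its component in $\mathbb K\,\theta_{s,b}/\theta_{s,a}$ is $\rho_j(\omega)$. Outside $[s,a]$ we have $\rho_j=0$.

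For the next two parts, note that if $i$ is a child of $j$ in $G_e$, then no $F_k(\omega)$ involves a parameter of $s_i(\omega)$. Indeed, every $z$ in its support has $z_j\neq x_j$.

(ii) By (i) we have $[\ell_k(\omega)]\subseteq[s,a]$, so (1) settles the case $i=j$. The case $i=k$ is trivial. For $j<i<k$, the nonzero polynomial
$$Q_k(\omega)u_k(\omega)=F_k(\omega)-\theta_k(\omega)F_{k-1}(\omega)$$
involves no parameter of $s_i(\omega)$. So $\theta_i(\omega)$ divides the reduced denominator of $u_k(\omega)$. By (i), this denominator divides $Q_k(\omega')$ for every $\omega'\in[\ell_k(\omega)]$. Hence $[\ell_k(\omega)]\subseteq[\ell_i(\omega)]$, and (1) applies.

(iii) If $u_k(\omega)=0$, then $F_k(\omega)=\theta_k(\omega)F_{k-1}(\omega)$ involves a parameter of $s_k(\omega)$, which is impossible.

(iv) By (ii) with $i=j$, the function $u_k$ vanishes in environment $e$. So $F_k(\omega')=\theta_k(\omega')F_{k-1}(\omega')$ for all $\omega'$ in this environment. By Lemma 2.5, $F_k(\omega')$ is supported in $[\ell_k(\omega')]$, and $F_{k-1}(\omega')$ involves no parameter at node $k$. Finally, $F_m(\omega)$ is a sum of polynomials $F_k(\omega')$, and also a sum of polynomials $F_{k-1}(\omega')$, with $\omega'$ agreeing with $\omega$ on $[m]$. ∎

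Suppose now that $B\ne0$, so that $F_n\not\equiv0$ by Lemma 2.5. Let $m\ge j$ be least with $F_m\not\equiv0$. Then $\rho_m=u_m$. Choose a mechanism $\mu$ at node $m$ such that $F_m$ does not vanish identically on $C\times\mathcal R$, where $C=C(\mu)$.

**Lemma 4.6.** *The mechanism $\mu$ is removable, and $j\in\operatorname{fa}(\mu)$. For $e\in C$, the children of $m$ in $G_e$ are exactly the children of $j$ larger than $m$.*

*Proof.* Lemma 4.5(ii) gives $j\in\operatorname{fa}(\mu)$. Fix $e\in C$. By Lemma 4.5(i) we have $F_m(e,\cdot)\not\equiv0$, and hence $F_k(e,\cdot)\not\equiv0$ for all $k\ge m$. By parts (iii) and (ii) of that lemma, $\mu$ and the mechanisms $\mu_k^e$ at the children $k>m$ of $j$ form a chain. In particular, these nodes are children of $m$.

It remains to exclude a child $k$ of $m$ that is not a child of $j$. If there is one, then $m>j$. By Lemma 4.5(iv), $F_m(e,x)$ is supported on points with $z_m=x_m$. As $x_m$ varies, these polynomials have disjoint supports, and their sum is $F_{m-1}(e,x)=0$. So they all vanish, a contradiction. ∎

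We can now use the notation of Section 4.1 for $\mu$.

**Lemma 4.7.** *There are scalars $\kappa(y,z)$, for $y\in\mathcal R_{\operatorname{fa}(\mu)}$ and $z\in\mathcal R_S$, such that*
$$F_m(e,x)=\Big(\sum_z\kappa(x_{\operatorname{fa}(\mu)},z)\,\Phi(z)\Big)\prod_{i\in[m]\setminus N}\theta_i(e,x)\qquad(e\in C).\tag{5}$$
*If $\kappa(y,z)\ne0$, then $[\mu,y]\subseteq[s,a]$, $z_j=b$, and $z$ agrees with $y$ on $\operatorname{fa}(\mu)\setminus D$ and on $\operatorname{fa}(\mu)\cap[j-1]$. If $m>j$, then $\sum_{y_m}\kappa(y,z)=0$.*

*Proof.* Fix a label $\ell=(\mu,y)$. The rational function
$$P=\rho_m(\omega)\prod_{i\in N\cap[m]}\theta_i(\omega)$$
is the same for all $\omega\in[\ell]$, and
$$F_m(\omega)=P\prod_{i\in[m]\setminus N}\theta_i(\omega).\tag{6}$$
If $P=0$, put $\kappa(y,\cdot)=0$. Assume from now on that $P\ne0$. By (1), no label $\ell_i(\omega)$ with $i\in[m]\setminus N$ is constant on $[\ell]$. So the products in (6) have no common factor as $\omega$ varies, and $P$ is a polynomial.

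Let $\omega=(e,x)\in[\ell]$ and $i\in J_e$. We have the following.

> $(\ast)$ $P$ involves no parameter at node $i$, and every $z$ in the support of $F_m(\omega)$ agrees with $x$ on $\operatorname{fa}(\mu_i^e)\cap[m]$.

For $i<m$, this follows from (6) and Lemma 2.5. For $i>m$, it follows from Lemmas 4.6 and 4.5(iv).

Next, fix $e\in C$ and suppose that $P$ involves a parameter of a stage $\sigma$ at a child $k_h$ of $m$ in $G_e$. We show that $h\le r$. By (6), the support of $F_m(\omega)$ meets $[\sigma]$ for every $\omega\in[\ell]$. So the mechanism $\nu$ of $\sigma$ satisfies $C\subseteq C(\nu)$. Therefore $\nu=\mu^e_{k_h}$ and $C(\nu)=C$.

Suppose that $\nu$ has a parent $i\in J_e\setminus\operatorname{fa}(\mu)$, and let $c$ be the value that $\sigma$ prescribes for it.

- If $i<m$, choose $\omega=(e,x)\in[\ell]$ with $x_i\ne c$. By $(\ast)$, the support of $F_m(\omega)$ misses $[\sigma]$.
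- If $i>m$, take $\omega=(e,x)\in[\ell]$, and specialize the parameters at node $i$ so that every stage there gives mass zero to $c$. By $(\ast)$ and (6), this leaves $F_m(\omega)$ unchanged. But it removes all terms that involve $\sigma$.

Both cases are contradictory, so $\operatorname{fa}(\nu)\subseteq\operatorname{fa}(\mu)\cup\{k_1,\dots,k_h\}$. For $g\le h$, the chain condition then forces
$$\operatorname{fa}(\mu^e_{k_g})=\operatorname{fa}(\mu)\cup\{k_1,\dots,k_g\},\qquad C(\mu^e_{k_g})=C.$$
These mechanisms form a sequence of covers, so $h\le r$.

Thus $P$ involves only parameters at nodes of $N$. Expand $F_m(\omega)$ in the basis of Lemma 2.5. By $(\ast)$, we may divide each term by the product in (6). Then specialize all parameters at nodes outside $N$ to constants. This gives
$$P=\sum_z\kappa(y,z)\Phi(z),$$
where each $z$ that occurs is the restriction to $S$ of a point in the support of $F_m(\omega)$.

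By $(\ast)$, these $z$ agree with $y$ on $S\setminus N$. The $\Phi(z)$ with prescribed $z_{S\setminus N}$ are linearly independent, by the argument of Lemma 2.5. So $\kappa(y,\cdot)$ does not depend on $\omega$, and it inherits the restrictions on the support from every $e\in C$. This proves (5) and the assertions about $\kappa(y,z)\neq0$.

If $m>j$, the sum of (5) over $x_m$ is $F_{m-1}=0$. Since $m\in N$, the same linear independence gives $\sum_{y_m}\kappa(y,z)=0$. ∎

*Proof of Theorem 4.2.* Propositions 4.3 and 4.4 give the inclusion $\supseteq$. For the converse, keep the notation above. Write the elements of $\mathcal R_S$ as $(y,w)$, with $y\in\mathcal R_{\operatorname{fa}(\mu)}$, and put
$$K_0((y,w),z)=\kappa(y,z)\cdot1[w=z_{\{k_1,\dots,k_r\}}].$$
By Lemma 4.7, $K_0$ satisfies (M1). The matrix $A_{K_0}$ fixes the nodes before $j$ and is supported on $[s,a]\times[s,b]$.

For $e\in C$, the set $[m]\cup S$ is ancestral in $G_e$, so the marginal of $\pi$ on this set is
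$$\Phi(x_S)\prod_{i\in[m]\setminus N}\theta_i(e,x).$$
The last product does not depend on $x_D$. Therefore (5) gives $(A_{K_0}\pi)^{[m]}=F_m$ on $C\times\mathcal R$.

If $m>j$, then $K=K_0$ satisfies (M2). If $m=j$, each nonzero column $z$ of $K_0$ has a single nonzero entry, in the row obtained from $z$ by changing $z_j$ to $a$. Placing the negative of that entry on the diagonal gives a matrix $K$ that satisfies (M1) and (M2). In both cases $A_K\in\mathfrak m_\mu$, and $A_K-A_{K_0}$ is diagonal.

Replace $A$ by $A-A_K$, which lies in $\mathfrak g$ and fixes the nodes before $j$. No off-diagonal entry outside $[s,a]\times[s,b]$ changes. The new $F_m$ vanishes on $C\times\mathcal R$, and so do its marginals $F_k$ for $j\le k<m$. Nothing changes in the other environments. So either $B$ becomes zero, or $m$ increases, or $F_m$ is nonzero in fewer environments. After finitely many steps we reach $B=0$.

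Doing this for all $s$ and $a\ne b$ at node $j$ produces a matrix that fixes the nodes before $j+1$. Every $A\in\mathfrak g$ fixes the nodes before $1$. Proceeding through $j=1,\dots,n$, we obtain a diagonal element of $\mathfrak g$, which is a tilt by Proposition 4.4. ∎

### 4.4. Maximal tori

Call a stage $(\nu,y)$ *free* if $\nu$ is perfect or removable, or if $y_m\ne0$ for some $m\in\operatorname{rem}(\nu)$. Let $\mathfrak h$ be the span of the $1_e$ and the basic indicators of free stages, regarded as diagonal matrices in the coordinates $q=\Gamma p$. It is spanned by integer vectors, so it is the Lie algebra of a diagonal torus $H$.

**Theorem 4.8.** *The torus $H$ is a maximal torus of the stabilizer of $\Gamma V$ in $\mathrm{GL}(\mathbb C^\Omega)$.*

*Proof.* Put $\tilde{\mathfrak g}=\Gamma\mathfrak g\Gamma^{-1}$. For a removable mechanism $\mu$ and $y,z\in\mathcal R_S$, let $E^\mu_{y,z}=A_K$, where $K$ is the matrix unit at $(y,z)$. Thus $E^\mu_{y,y}$ is the indicator of the label $(\bar\mu,y)$. We claim that
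$$\mathfrak h\ \subseteq\ \tilde{\mathfrak g}\ \subseteq\ \mathfrak h+\operatorname{span}\{E^\mu_{y,z}:\ y\ne z,\ E^\mu_{y,y}\in\mathfrak h\}.\tag{7}$$

We conjugate each summand in Theorem 4.2. By (P2), tilts involve no summed coordinate, so they commute with $\Gamma$. They lie in $\mathfrak h$ by Proposition 4.4. If $\mu$ is removable and perfect, then $\bar\mu$ is perfect by (P1). So $\mathfrak m_\mu$ also commutes with $\Gamma$, and all $E^\mu_{y,y}$ are tilts.

Now let $\mu$ be summed. Suppose that $i\in S$ and that $\mu_i^e$ is removable for some $e\in C$. Then $\mu_i^e\preceq\bar\mu$, so this mechanism is shared by all of $C$. Moreover, in every environment of $C$, a mechanism whose family contains $i$ is comparable with $\mu$. For $i\le m$, both lie in the chain of $i$. For $i>m$, the mechanism lies above $\mu_i^e\succeq\mu$. Hence $i\in D$.

It follows that $\Gamma$ acts on the coordinates in $S$ by the same matrix $\gamma$ in all environments of $C$, and that $\gamma$ acts only on coordinates in $D$. So $\Gamma A_K\Gamma^{-1}=A_{\gamma K\gamma^{-1}}$. This conjugation preserves (M1), and it turns (M2) into the vanishing of the rows with $y_m=0$. Therefore
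$$\Gamma\mathfrak m_\mu\Gamma^{-1}=\operatorname{span}\{E^\mu_{y,z}:\ y_m\ne0,\ y_{S\setminus D}=z_{S\setminus D}\}.$$

Apply (4) along the covers from $\mu$ to $\bar\mu$. It shows that the span of the $E^\mu_{y,y}$ with $y_m\ne0$ is the span of the basic indicators of the following stages: all stages of $\mu$, and those stages of $\mu^e_{k_1},\dots,\mu^e_{k_r}$ that prescribe a nonzero value at $m$. As $\mu$ ranges over the summed mechanisms, these are exactly the free stages of the mechanisms that are not perfect, by (P1). This proves (7).

Suppose that $A\in\tilde{\mathfrak g}$ commutes with $\mathfrak h$. Then $A_{\omega,\omega'}=0$ whenever some element of $\mathfrak h$ takes different values at $\omega$ and $\omega'$. At each nonzero entry of a matrix $E^\mu_{y,z}$ in (7), the function $E^\mu_{y,y}\in\mathfrak h$ equals $1$ on the row and $0$ on the column. So $A$ is diagonal, and (7) gives $A\in\mathfrak h$.

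Finally, let $T\supseteq H$ be a torus stabilizing $\Gamma V$. It commutes with all $1_e$, so its Lie algebra lies in $\tilde{\mathfrak g}$. This Lie algebra commutes with $\mathfrak h$, so $T=H$. ∎

*Proof of Theorem 3.2.* All maximal tori of a linear algebraic group are conjugate [B]. By Lemma 2.3 and Theorem 4.8, $c(V)=\dim V-\dim\mathfrak h$. This is the number of basic indicators of the stages that are not free. These are the stages $(\nu,y)$ with $\nu$ rigid and $y_{\operatorname{rem}(\nu)}=0$, and each has $d_\nu-1$ basic indicators. ∎

### 4.5. Toric interventional DAG models

*Proof of Corollary 3.3.* Statements 1 and 2 are equivalent by Theorem 3.2, and statement 3 implies statement 1.

Assume statement 2, so that all stages are free. Consider the image under $\Gamma$ of the tuple of uniform distributions. Its coordinate at $(e,x)$ is the product of the numbers $1/d_j$ over those $j$ for which $\mu_j^e$ is perfect or $x_j\ne0$. The coordinatewise logarithm of this point lies in $\mathfrak h$, so $\Gamma V$ contains the all-ones vector. The $H$-orbit of that vector has dimension $\dim V$ and is therefore dense. This is statement 3.

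If $\nu$ is rigid, take the longest sequence of covers ending at $\nu$. It is unique, since a mechanism covers at most one other. By (P1), its first member is not perfect, so it has a parent. This parent lies in $\operatorname{pa}(\nu)\setminus\operatorname{rem}(\nu)$, so $c(V)\ge2$.

Finally, $V$ is irreducible and meets $(\mathbb C^*)^\Omega$. So $\mathcal F$ is binomial in $p$ exactly when $V$ is the closure of an orbit of a diagonal torus [ES]. By Proposition 4.4, this means that $\dim\mathfrak d=\dim V$, that is, all mechanisms are perfect. ∎

*Proof of Proposition 3.4.* We have $f\notin C(\mu_i^e)$ exactly when $f\ne e$ and $i\in I_e\cup I_f$. So $C(\mu_k^e)\subseteq C(\mu_i^e)$ if and only if every union $I_e\cup I_f$ with $f\neq e$ that contains $i$ also contains $k$. This gives part 2.

We prove part 1 by induction on $j$. For a root, both conditions hold. Otherwise let $i=\max\operatorname{pa}(j)$.

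If $\mu$ is perfect, then $\operatorname{pa}(j)\subseteq\operatorname{fa}(i)$, so $\overline{\operatorname{an}}(j)=\overline{\operatorname{an}}(i)\cup\{j\}$. By induction, the graphical condition holds for each $\mu_i^e$ with $e\in C(\mu)$. In particular, $\operatorname{fa}(i)$ is complete, and hence so is $\operatorname{pa}(j)$. A member of $\mathcal U$ that contains $j$ also contains $i$, and therefore all of $\overline{\operatorname{an}}(i)$. So the graphical condition holds for $\mu$.

Conversely, the graphical condition gives $\operatorname{pa}(j)\subseteq\operatorname{fa}(i)$, and $C(\mu_i^e)\subseteq C(\mu)$ for all $e\in C(\mu)$. It is therefore inherited by each $\mu_i^e$, and these mechanisms are perfect by induction. ∎

*Proof of Corollary 3.5.* Apply Proposition 3.4 to the observational mechanism at $j$, taking $I_e=\emptyset$. If this mechanism is perfect, then (a) holds, and if it is removable, then (b) holds. Conversely, ancestral sets and final segments are closed under unions. So (a) makes every mechanism at $j$ perfect, and (b) makes every mechanism at $j$ removable. The result follows from Corollary 3.3. ∎

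## 5. Final Remarks

We conclude with some questions suggested by the two main theorems.

### 5.1. Statistical outlook

Tilts generate exponential reweightings of the distributions. A real mixing with nonnegative off-diagonal entries generates a continuous-time Markov chain on the outcomes. Conversely, the generator of any Markov chain that acts within environments and preserves the model lies in $\mathfrak g$. So Theorem 4.2 describes the continuous noise processes that leave all constraints of an interventional model intact. It would be interesting to use these symmetries for equivariant estimation, as is done for Gaussian models in [DKZ].

### 5.2. Algebraic outlook

The torus $H$ gives a multigrading of $\mathcal F$ of the largest possible rank, which can be used to compute equations even when the model is not toric. The quadratic Gröbner bases obtained in [DS] do not extend to all models of complexity zero, since some of these need generators of higher degree [N, Theorem 4.4].

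Our proofs use that the event of each label is a product set. We do not know a comparable formula for the complexity of interventional staged tree models with context-specific interventions. We have also left open the finite group of components of the stabilizer, and the symmetries that mix different environments.

## References

[B] A. Borel, *Linear Algebraic Groups*, 2nd ed., Springer, 1991.

[BDGMM] B. Biaggi, J. Draisma, F. Gesmundo, A. Maraj and M. Mišinová, *Computing the continuous symmetries of a parametrized variety*, arXiv:2607.02676.

[C] D. M. Chickering, *A transformational characterization of equivalent Bayesian network structures*, Proceedings of UAI, 1995.

[DKZ] J. Draisma, S. Kuhnt and P. Zwiernik, *Groups acting on Gaussian graphical models*, Ann. Statist. 41 (2013).

[DS] E. Duarte and L. Solus, *Algebraic geometry of discrete interventional models*, arXiv:2012.03593.

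[DZ] J. Draisma and P. Zwiernik, *Automorphism groups of Gaussian chain graph models*, arXiv:1501.03013.

[ES] D. Eisenbud and B. Sturmfels, *Binomial ideals*, Duke Math. J. 84 (1996).

[GMN] C. Görgen, A. Maraj and L. Nicklasson, *Staged tree models with toric structure*, arXiv:2107.04516.

[GSS] L. D. Garcia, M. Stillman and B. Sturmfels, *Algebraic geometry of Bayesian networks*, J. Symbolic Comput. 39 (2005).

[KV] T. Kahle and J. Vill, *Efficiently deciding if an ideal is toric after a linear coordinate change*, arXiv:2408.14323.

[MAGK] E. Mokhtarian, S. Akbari, A. Ghassami and N. Kiyavash, *A recursive Markov boundary-based approach to causal structure learning*, arXiv:2010.04992.

[MP] A. Maraj and A. Pal, *Symmetry Lie algebras of varieties with applications to algebraic statistics*, arXiv:2309.10741.

[N] L. Nicklasson, *Toric and non-toric Bayesian networks*, arXiv:2208.06294.

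[YKU] K. D. Yang, A. Katcoff and C. Uhler, *Characterizing and learning equivalence classes of causal DAGs under interventions*, Proceedings of ICML, 2018.
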